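# The Price of a Second Objective: Tight Worst-Case Regret Exponents for Scalarized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bandit algorithms usually learn each objective separately and combine the results through a scalarization. For linear, kernel and wide neural models, this preserves the single-objective dependence on the horizon $T$. We determine what happens for arbitrary classes of bounded rewards. Suppose each objective can be learned with regret $O(\sqrt T)$ against adaptive contexts, in the presence of one extra arm of known constant reward. For a fixed number of objectives, we give a black-box reduction with regret $O(T^{3/4})$ for every monotone Lipschitz scalarization, $O(T^{5/7})$ for linear scalarization with random weights of bounded density, and $O(T^{2/3})$ for Chebyshev scalarization. It makes polynomially many calls to the single-objective learners. All three rates are optimal up to logarithmic factors in the worst case over reward classes. The lower bounds hold for every algorithm and use two objectives, with context sets and numbers of arms that grow polynomially in $T$.

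## 1 Introduction

In a contextual bandit, an agent repeatedly chooses among arms described by contexts and sees only the reward of its choice. When the reward has several conflicting components, a *scalarization* expresses the user's trade-off between them. Drawing its weights at random lets one agent serve a whole region of the Pareto front [Paria *et al.*, 2019].

Cheng *et al.* [2025] set out to free this framework from linear reward models. They train one wide neural network per objective, scalarize the resulting confidence bounds or samples, and obtain the same dependence on $T$ as in single-objective neural bandits. Their analysis relies on the neural tangent kernel (NTK), which supplies a numerical confidence interval for every arm.

Their goal of general reward functions raises a more basic question. *If each objective is easy to learn on its own, how hard is it to learn them together?* A single-objective learner only has to identify good arms, and may never find out how much better they are. A trade-off needs exactly that information.

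We answer the question up to logarithmic factors. Throughout, the single-objective problem includes one *baseline* arm of known constant reward, rewards lie in $[0,1]$, and contexts may be adaptive. Our contributions are the following.

- **A reduction for arbitrary reward classes.** MO-Auction combines $m$ families of learners of regret $R$ into an algorithm of regret $O(m\sqrt{RT})$, for any monotone $1$-Lipschitz scalarization. It uses only their choices. In particular, sublinear regret for each objective implies sublinear regret for all of them together. This implication is false without the baseline.
- **Faster rates for the standard scalarizations.** For square-root learners and fixed $m$, the general rate is $T^{3/4}$. It improves to $T^{5/7}$ for random linear weights of bounded density, and to $T^{2/3}$ for Chebyshev scalarization.
- **Matching lower bounds.** No algorithm, black-box or not, improves these exponents over all reward classes, even for $m=2$. Thus a second objective can raise the regret polynomially, and randomizing linear weights provably removes part of that cost.

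| Paper | Reward model | Scalarization | Regret | Lower bound ($m=2$) |
|---|---|---|---|---|
| [Cheng *et al.*, 2025] | NTK, effective dimension $\tilde d$ | Monotone Lipschitz | $\widetilde O(\tilde d\sqrt T)$ | – |
| **This work** | Any class | Monotone Lipschitz | $O(H^{1/4}T^{3/4})$ | $\widetilde\Omega(H^{1/4}T^{3/4})$ |
| **This work** | Any class | Linear, uniform weights | $O(H^{2/7}T^{5/7})$ | $\widetilde\Omega(H^{2/7}T^{5/7})$ |
| **This work** | Any class | Chebyshev | $O(H^{1/3}T^{2/3})$ | $\widetilde\Omega(H^{1/3}T^{2/3})$ |

Table 1: **Regret for fixed $m$.** "Any class" means any class with baseline regret at most $\sqrt{Hn}$ over $n\le T$ rounds. The lower bounds are worst-case over such classes.

## 2 Related Work

### 2.1 Neural Bandits and General Reward Classes

Neural bandits have been analyzed mainly through the NTK [Zhou *et al.*, 2020]. For general classes, there are reductions to "knows what it knows" learning [Abernethy *et al.*, 2013], online regression [Foster and Rakhlin, 2020] and offline regression [Xu and Zeevi, 2020]. These start from predictors of reward values, whereas we start from bandit algorithms. Closure of learnability under composition is known for online classification with full information [Alon *et al.*, 2020].

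Several of our ingredients have earlier sources. Recovering a value from a family of threshold decisions is the probing idea of Langford and Zadrozny [2005]. Our inner loop resembles an ascending auction [Demange *et al.*, 1986]. Xu and Zeevi [2020] also obtain optimism from simulated actions. That random weights isolate near-optimal solutions is a theme of smoothed analysis [Beier and Vöcking, 2006]. Our lower bounds combine the hidden-arm argument of Auer *et al.* [2002], the binary-search adversary for thresholds [Littlestone, 1988], and flat trade-off curves as in posted pricing [Kleinberg and Leighton, 2003].

### 2.2 Multi-Objective Bandits

Drugan and Nowé [2013] studied Pareto and scalarized regret for finitely many arms. Random scalarization has been analyzed for Gaussian processes [Paria *et al.*, 2019], vector-valued kernels [Chowdhury and Gopalan, 2021] and wide networks [Cheng *et al.*, 2025]. The closest reduction we know is that of Do *et al.* [2023], for a concave utility of the average reward. It needs a learner for changing linear combinations of the objectives. Here, building such a learner is the problem.

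For Pareto regret, several objectives need not be harder than one [Lu *et al.*, 2019; Guan and Xu, 2026]. Our lower bounds give the opposite answer for scalarized regret with general classes. To our knowledge, neither the reduction nor the three tight exponents have appeared before.

## 3 Problem Setting

**Model:** In round $t$, the environment presents contexts $x_{t,1},\dots,x_{t,K}$ from a set $\mathcal X$. They may depend on the past. A preference $\boldsymbol\lambda_t$ is then drawn independently from a known distribution $p$ and revealed. The agent plays $a_t\in[K]$. Fixed weights correspond to a point mass $p$.

**Rewards:** The agent observes $\boldsymbol r_t\in[0,1]^m$ with conditional mean $\boldsymbol h(x_{t,a_t})$, where $\boldsymbol h=(h^1,\dots,h^m)$. Each $h^i$ is an unknown member of a class $\mathcal F_i$ of functions $\mathcal X\to[0,1]$. The coordinates of $\boldsymbol r_t$ may be dependent.

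**Performance Metric:** As in [Paria *et al.*, 2019], we scalarize the mean reward with the current preference:

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(x_{t,a}))-\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(x_{t,a_t}))\Big].$$

**Assumption 1.** *There are $L_1,\dots,L_m\ge0$, with sum $\bar L$, such that for all $\boldsymbol\lambda$ and all $\boldsymbol y,\boldsymbol y'\in[0,1]^m$,*

$$\mathcal S_{\boldsymbol\lambda}(\boldsymbol y)-\mathcal S_{\boldsymbol\lambda}(\boldsymbol y')\le\sum_iL_i\,(y^i-y'^i)_+ .$$

This holds with $L_i=L$ for every monotone scalarization that is $L$-Lipschitz in the Euclidean norm. For $\boldsymbol\lambda$ in the simplex, it holds with $\bar L\le m$ for the *linear* scalarization $\sum_i\lambda^iy^i$ and the *Chebyshev* scalarization $\min_i\lambda^i(y^i-y_0^i)$, where $\boldsymbol y_0$ is a reference point.

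**Single-Objective Learners:** We access each class only through the following problem.

**Definition 1.** *In the bandit problem for $\mathcal F$ with baseline $c$, an adaptive environment presents in each round an* offer *$O$ of at most $K$ contexts. The learner either* picks *$x\in O$ and observes a reward in $[0,1]$ of conditional mean $h(x)$, or* passes *and receives $c$. Its regret in the round is $\max\{c,\max_{x\in O}h(x)\}$ minus the mean reward of its choice. It has regret $R$ over $n$ rounds if its expected total regret is at most $R$ for every $h\in\mathcal F$ and every environment.*

A learner is a sampling rule $\pi(\cdot\mid\text{own history},O)$ that uses fresh coins. Any randomized algorithm can be written in this form by conditioning on its history.

**Assumption 2.** *For every $i\in[m]$, $c\in[0,1]$ and $n\le T$, we have a learner for $\mathcal F_i$ with baseline $c$ and regret $\sqrt{Hn}$ over $n$ rounds.*

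## 4 Multi-Objective Auction (MO-Auction)

### 4.1 Learning Algorithm

Fix a resolution $J$ and let $\Gamma=\{0,1/J,\dots,1\}$. For each objective $i$ and each $0\le\ell<J$, we keep a learner $\mathcal A^{i,\ell}$ with baseline $\ell/J$. A *query* samples its response to an offer without changing its history. The learner, offer and response form a *record*. To *commit* a record is to append it to that learner's history, with the observed reward if the response was a pick.

A pick suggests that an arm is worth at least the baseline. A pass suggests that no offered arm is worth more. If either suggestion is wrong, the record has regret. The difficulty is that a learner's guarantee covers only committed records. These must have the law of its own responses, and all picks committed in a round must name the one arm that is played.

Algorithm 1 meets both requirements by simulating many decisions in each round. Picks of arm $a$ for objective $i$ are pushed onto a stack, whose height gives an index $u^i(a)$. Each simulated decision takes the arm with the best scalarized index and pops its stacks. Every record ends in exactly one *slot*, and one uniformly random slot is carried out.

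The regret depends on how many learners must be consulted to rule out the other arms. An arm that is far from optimal can have its indices rounded up to levels shared with other arms.

**Definition 2.** *A* cover rule *maps $\boldsymbol u\in\Gamma^{K\times m}$ and $\boldsymbol\lambda$ to $\boldsymbol v\in\Gamma^{K\times m}$ with*

$$\boldsymbol v\ge\boldsymbol u\ \text{ entrywise},\qquad\max_a\mathcal S_{\boldsymbol\lambda}(\boldsymbol v(a))\le\max_a\mathcal S_{\boldsymbol\lambda}(\boldsymbol u(a)).$$

*It has* size *$k\ge1$ if, for every $\boldsymbol u$ and $i$, the expected number of distinct values below $1$ among $v^i(1),\dots,v^i(K)$ is at most $k$ when $\boldsymbol\lambda\sim p$.*

**Algorithm 1** MO-Auction

```
Input: resolution J, a cover rule, learners A^{i,ℓ}.
Set N = mKJ². There are M = 2N + mKJ slots: (n,pass) and (n,pick)
for n in [N], and (i,a,j) for i in [m], a in [K], j in [J].
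for t = 1,...,T do
    Observe the contexts and λ_t. Empty all stacks and slots.
    Draw a slot z uniformly. Draw λ_(1),...,λ_(N) independently from p.
    If z is (n,pass) or (n,pick), replace λ_(n) by λ_t.
    for step n = 1,...,N do
        u^i(a) ← (height of stack (i,a))/J for all i, a
        b_n ← argmax_a S_{λ_(n)}(u(a));   v ← cover(u, λ_(n))
        for i = 1,...,m do
            Move the top record of stack (i,b_n), if any, to slot (n,pick).
            for ℓ = 0,...,J−1 do
                while O = {a : v^i(a) = ℓ/J} is nonempty do
                    Query A^{i,ℓ} on O.
                    If it passes, put the record in slot (n,pass)
                        and leave the while loop.
                    If it picks a, push the record on stack (i,a)
                        and increase v^i(a) by 1/J.
    Move each record left at height j of stack (i,a) to slot (i,a,j).
    Play b_n if z belongs to step n, and play a if z = (i,a,j).
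    Observe r_t and commit all records in slot z.
```

### 4.2 Theoretical Analysis

All proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1, MO-Auction makes $O(m^2KJ^3)$ queries per round and satisfies the following.*

*(a) If every learner has regret $R$ over $T$ rounds, then $\mathcal R_T\le\bar L\,(2JR+3T/J)$. For $0<R\le T$ and $J=\lceil\sqrt{T/R}\rceil$, this is at most $7\bar L\sqrt{RT}$.*

*(b) Under Assumption 2, if the cover rule has size $k$ and each learner is restarted on a doubling schedule, then*

$$\mathcal R_T\le\bar L\big(10\sqrt{HJkT}+3T/J\big).\tag{1}$$

**Lemma 1.** *There are cover rules, computable in polynomial time, of the following sizes:*

1. *$\min\{J,K\}$ for any scalarization;*
2. *$17\sqrt{AmJ}$ for linear scalarization, if $J$ is a power of two and $p$ has density at most $A$ with respect to the uniform distribution on the simplex;*
3. *$1$ for Chebyshev scalarization and any $p$.*

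**Theorem 2.** *Under Assumptions 1 and 2 with $1\le H\le T$, a suitable $J$ gives, in the three cases of Lemma 1 respectively,*

$$\mathcal R_T\le7\bar L\,H^{1/4}T^{3/4},\qquad\mathcal R_T=O\big(m(Am)^{1/7}H^{2/7}T^{5/7}\big),\qquad\mathcal R_T\le18m\,H^{1/3}T^{2/3}.$$

**Remark 1.** Suppose each class admits regret $o(T)$ for every fixed baseline. Letting $J$ grow slowly in Theorem 1(a) gives $\mathcal R_T=o(T)$. The condition is also necessary in the following sense. If all of $\mathcal F$ vanishes at a known context $x_0$, its baseline problem is a two-objective problem with equal linear weights: add the arm $x_0$ and take $h^2(x)=c\,\mathbf 1[x=x_0]$.

**Remark 2.** A network that only *ranks* arms correctly is enough. Let $\mathcal X$ be finite and $h^i=\mu_i\circ f_i$, where $f_i$ lies in a finite family $\mathcal G$ of networks of any width and $\mu_i$ is an unknown nondecreasing function. For each baseline, an optimal rule takes the top arm under $f_i$ if its score clears a threshold. There are at most $|\mathcal G|(|\mathcal X|+1)$ such rules. Exp4 (Appendix C) therefore gives Assumption 2 with $H=2(K+1)\ln(|\mathcal G|(|\mathcal X|+1))$.

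**Remark 3.** Kernel methods avoid the loss because they solve a harder single-objective problem: they can subtract a different known price from each arm. Given such a learner with regret $R$, replace the loop over $\ell$ by offering all arms with $v^i(a)<1$ at prices $v^i(a)$ until it passes or none remain. Lemmas 2 and 3 below are unchanged, with prices in place of baselines, and Theorem 1(a) becomes $\bar L(2R+3T/J)$.

## 5 Lower Bounds

### 5.1 Hard Instances

Let $\mathcal X$ be a finite totally ordered set. Let $\mathcal F_1$ contain all nondecreasing functions $\mathcal X\to[0,1]$, and $\mathcal F_2$ all nonincreasing ones. Efficacy and safety as functions of dose are an example. For either objective alone, the best offered arm is known, and only its comparison with the baseline must be learned.

We consider three settings, with $\boldsymbol\lambda=(w,1-w)$.

| Setting | Scalarization | Weight $w$ | Exponent $\kappa$ |
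|---|---|---|---|
| (F) | Linear | $1/2$ | $1/4$ |
| (R) | Linear | Uniform on $[0,1]$ | $2/7$ |
| (C) | Chebyshev, $\boldsymbol y_0=\boldsymbol 0$ | Uniform on $[0,1]$ | $1/3$ |

We place arms along a trade-off curve with spacing $\varepsilon$ and hide improvements of size $\varepsilon$ among them. For a given preference, the number of competing arms has order $1/\varepsilon$, $1/\sqrt\varepsilon$ and $1$ in the three settings. These are the cover sizes of Lemma 1.

### 5.2 Theoretical Analysis

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For each setting above and all integers $T\ge2$ and $1\le D\le T$, there are an ordered set $\mathcal X$ with $\ln|\mathcal X|=O(D\log T)$ and a number of arms $K=O((T/D)^\kappa)$ such that:*

1. *$\mathcal F_1$ and $\mathcal F_2$ satisfy Assumption 2 with $H=O(D\log T)$;*
2. *every algorithm has $\mathcal R_T\ge c_0D^\kappa T^{1-\kappa}$ on some instance with Bernoulli rewards and contexts fixed in advance.*

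**Remark 4.** For $m=2$, Theorem 2 is thus tight in both $H$ and $T$ up to logarithms. Setting (F) also shows that the bound $\sqrt{RT}$ is tight up to logarithms for $R$ between $\sqrt T$ and $T$. Many arms are necessary in (F) and (R), because (1) with $k=K$ gives regret $O(\bar L(KH)^{1/3}T^{2/3})$.

The baseline cannot be dropped from the hypothesis.

**Proposition 1.** *On $\mathcal X=[0,1]$, the nondecreasing functions and the nonincreasing functions each admit zero regret when there is no baseline. In setting (R) with $K=2$, every algorithm has $\mathcal R_T\ge T/24$ on some instance from this pair of classes.*

## 6 Conclusions

Learning each objective against a constant baseline suffices for every monotone Lipschitz scalarization, at a polynomial cost that is unavoidable in general. In the worst case over classes, two objectives of regret $\widetilde O(\sqrt T)$ have regret exponent $3/4$ under fixed linear weights, $5/7$ under uniform linear weights, and $2/3$ under Chebyshev scalarization with uniform weights.

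**Limitation and future work.** The number of queries is polynomial but large, and we report no experiments. The learners must tolerate adaptive offers. We have not determined the best dependence on $m$, or whether cover size gives the exact exponent for other scalarizations.

## Appendix A: Proof of Theorem 1

Fix a round and condition on the past and the current contexts, but not on $\boldsymbol\lambda_t$. Write $h^i(a)$ for $h^i(x_{t,a})$. The *transcript* consists of the simulated preferences, queries and responses. Whatever the value of $z$, the simulated preferences are independent draws from $p$. Hence **the transcript is independent of $z$**.

During a step, the height of stack $(i,a)$ is at most $Jv^i(a)$. This holds at the start because $\boldsymbol v\ge\boldsymbol u$. A pop lowers the height, and a pick raises both sides by one. Consequently, heights never exceed $J$, and

$$\text{the record at height }j\text{ of stack }(i,a)\text{ is a pick of }a\text{ at a baseline of at least }(j-1)/J.\tag{2}$$

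Every record ends in exactly one slot. A slot holds at most one record per learner, and all picks in it name the arm that is played when it is drawn.

Let $P_n^i$ be the number of picks for objective $i$ in step $n$. At most $N$ of that objective's picks are popped, and at most $KJ$ remain. Thus

$$\sum_nP_n^i\le N+KJ.\tag{3}$$

There are at most $J$ passes per objective and step. Together with (3), this proves the query bound.

**Lemma 2.** *The committed records of each learner are distributed as a run of its baseline problem against an adaptive environment, which may stop early.*

*Proof.* Let $\pi$ be the learner's current rule. Whether its $j$-th query in the round takes place, and with which offer, is decided before the coins for that query are drawn. Given the transcript, each record is committed with probability $1/M$. So for every offer $O$ and response $b$,

$$\Pr[\text{commit }(O,b)]=\frac1M\,\mathbb E\,\#\{\text{records }(O,b)\}=\frac{\pi(b\mid O)}M\,\mathbb E\,\#\{\text{queries on }O\}.$$

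Given that a record with offer $O$ is committed, its response therefore has law $\pi(\cdot\mid O)$. If the response is a pick, that arm is played, and $r_t^i$ has the required conditional mean.

The learner's earlier committed records are determined by the past. Summing over the round in which its next commit occurs shows that both properties also hold conditionally on its own history. These two properties define a run against an adaptive environment. ∎

Regrets are nonnegative, so a guarantee over $n$ rounds also covers runs that stop earlier.

Let $\alpha_n^i$ and $\beta_n^i$ be the total regret of objective $i$'s records in slots $(n,\text{pass})$ and $(n,\text{pick})$. Define

$$g_n=\max_a\mathcal S_{\boldsymbol\lambda_{(n)}}(\boldsymbol h(a))-\mathcal S_{\boldsymbol\lambda_{(n)}}(\boldsymbol h(b_n)).$$

**Lemma 3.** $g_n\le\sum_iL_i\big(\alpha_n^i+\beta_n^i+(P_n^i+1)/J\big)$.

*Proof.* Let $\boldsymbol u,\boldsymbol v$ be the values computed at the start of step $n$, and let $\boldsymbol v'$ be the final value of $\boldsymbol v$. Levels are processed in increasing order. So either $v'^i(a)=1$, or $a$ belongs to the offer that was passed at baseline $v'^i(a)$. That pass has regret at least $h^i(a)-v'^i(a)$. In both cases,

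$$h^i(a)\le v'^i(a)+\alpha_n^i\le v^i(a)+P_n^i/J+\alpha_n^i .$$

If stack $(i,b_n)$ is nonempty, (2) shows that its top record has regret at least $u^i(b_n)-1/J-h^i(b_n)$. Otherwise $u^i(b_n)=0$. In both cases,

$$u^i(b_n)\le h^i(b_n)+\beta_n^i+1/J.$$

By Definition 2, $\mathcal S_{\boldsymbol\lambda_{(n)}}(\boldsymbol v(a))\le\mathcal S_{\boldsymbol\lambda_{(n)}}(\boldsymbol u(b_n))$ for every $a$. Apply Assumption 1 to the two displays and chain the three inequalities. ∎

If $z$ belongs to step $n$, the regret of the round is $g_n$. Otherwise it is at most $\bar L$, and this case has probability $mKJ/M\le1/(2J)$. The expected regret of the round is therefore at most

$$\frac2M\sum_n\mathbb Eg_n+\frac{\bar L}{2J}.$$

Now $\frac1M\sum_n\mathbb E(\alpha_n^i+\beta_n^i)$ is at most the expected regret committed for objective $i$. By (3), $\frac2M\sum_n(P_n^i+1)\le2$. Write $\mathrm{Reg}^{i,\ell}$ for the total committed regret of $\mathcal A^{i,\ell}$. Applying Lemma 3 and summing over rounds gives

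$$\mathcal R_T\le2\sum_iL_i\sum_\ell\mathbb E\,\mathrm{Reg}^{i,\ell}+\frac{3\bar LT}J.\tag{4}$$

Part (a) follows from (4) and Lemma 2.

For part (b), let $k_n^i$ count the distinct values below $1$ of $v^i$ at the start of step $n$. The indices $\boldsymbol u$ at that step are independent of $\boldsymbol\lambda_{(n)}$, so $\mathbb Ek_n^i\le k$. Each pass occurs at a different level occupied at the end of the step, and each pick creates at most one new occupied level. The step therefore makes at most $k_n^i+2P_n^i$ queries for objective $i$. By (3), the expected number committed in the round is at most

$$\frac{Nk+2N+2KJ}M\le\frac k2+\frac43\le2k.$$

If $T_{i,\ell}$ is the number of commits of $\mathcal A^{i,\ell}$, this gives $\sum_\ell\mathbb ET_{i,\ell}\le2kT$.

The doubling schedule uses a fresh learner of horizon $2^j$ for commits $2^j,\dots,2^{j+1}-1$. By Lemma 2, conditionally on this period starting, its expected regret is at most $\sqrt{H2^j}$. Hence

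$$\sum_\ell\mathbb E\,\mathrm{Reg}^{i,\ell}\le\sum_\ell\sum_{j\ge0}\Pr[T_{i,\ell}\ge2^j]\sqrt{H2^j}\le\sum_\ell\frac{\mathbb E\sqrt{HT_{i,\ell}}}{1-2^{-1/2}}\le\frac{\sqrt{2HJkT}}{1-2^{-1/2}}\le5\sqrt{HJkT}.$$

Substituting into (4) proves (1). ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

**Any scalarization.** Take $\boldsymbol v=\boldsymbol u$.

**Chebyshev scalarization.** Let $V=\max_a\mathcal S_{\boldsymbol\lambda}(\boldsymbol u(a))$. For each arm $a$, choose a coordinate $i$ attaining the minimum in $\mathcal S_{\boldsymbol\lambda}(\boldsymbol u(a))$. Let $v^i(a)$ be the largest $c\in\Gamma$ with $\lambda^i(c-y_0^i)\le V$. This value exists and is at least $u^i(a)$. Set the other coordinates of $\boldsymbol v(a)$ to $1$. Then $\mathcal S_{\boldsymbol\lambda}(\boldsymbol v(a))\le V$, and each objective uses at most one value below $1$.

**Random linear scalarization.** Put $\mathrm{gap}(a)=\max_b\boldsymbol\lambda\cdot\boldsymbol u(b)-\boldsymbol\lambda\cdot\boldsymbol u(a)$. Let $\delta(a)$ be the largest element of $\{1/J,2/J,4/J,\dots,1\}$ that is at most $\max\{\mathrm{gap}(a),1/J\}$. Obtain $\boldsymbol v(a)$ by rounding each coordinate of $\boldsymbol u(a)$ up to a multiple of $\delta(a)$. If $\delta(a)=1/J$, nothing changes. Otherwise the score rises by at most $\delta(a)\le\mathrm{gap}(a)$. So this is a cover rule.

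Fix $i$. Let $W(\eta)$ be the difference between the largest and smallest values of $u^i(a)$ among arms with $\mathrm{gap}(a)\le\eta$. We claim that

$$\mathbb EW(\eta)\le2\sqrt{2Am\eta}.\tag{5}$$

Let $Z\sim\mathrm{Gamma}(m,1)$ be independent of $\boldsymbol\lambda$, and set $\boldsymbol\xi=Z\boldsymbol\lambda$. The law of $\boldsymbol\xi$ is at most $A$ times that of $m$ independent standard exponential variables. Define $F(\boldsymbol\xi)=\max_a\boldsymbol\xi\cdot\boldsymbol u(a)$ on $\mathbb R^m$. If $\mathrm{gap}(a)\le\eta$ and $s>0$, then

$$F(\boldsymbol\xi\pm s\boldsymbol e_i)\ge F(\boldsymbol\xi)-Z\eta\pm su^i(a).$$

Use the plus sign for the arm with the largest $u^i(a)$, and the minus sign for the arm with the smallest. Adding gives

$$sW(\eta)\le\big[F(\boldsymbol\xi+s\boldsymbol e_i)+F(\boldsymbol\xi-s\boldsymbol e_i)-2F(\boldsymbol\xi)\big]+2Z\eta .$$

As a function of $\xi^i$, $F$ is convex and piecewise linear with slopes in $[0,1]$. It is thus an affine function plus $\sum_j\omega_j(\xi^i-y_j)_+$, where $\omega_j\ge0$ and $\sum_j\omega_j\le1$. The bracket equals $\sum_j\omega_j(s-|\xi^i-y_j|)_+$. It is nonnegative, and its integral over $\xi^i$ is at most $s^2$. The exponential density is at most $1$, so the bracket has expectation at most $As^2$. Hence $\mathbb EW(\eta)\le As+2m\eta/s$, and optimizing $s$ gives (5).

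Arms with $\delta(a)=\delta$ have gap below $2\delta$, so they contribute at most $W(2\delta)/\delta+2$ distinct values. The size is at most

$$\sum_\delta\big(4\sqrt{Am/\delta}+2\big)\le14\sqrt{AmJ}+2(1+\log_2J)\le17\sqrt{AmJ}.$$

This proves Lemma 1. ∎

**Proof of Theorem 2.** The first bound is Theorem 1(a) with $R=\sqrt{HT}$. The third is (1) with $k=1$ and $J=\lceil(T/H)^{1/3}\rceil$. For the second, let $J_0=(T/H)^{2/7}(Am)^{-1/7}$, so that the claim is $\mathcal R_T=O(mT/J_0)$. This is trivial if $J_0<1$. Otherwise take a power of two $J\in[J_0,2J_0)$. With $k=17\sqrt{AmJ}$, both terms inside the parentheses of (1) are $O(T/J_0)$. ∎

## Appendix C: Proof of Theorem 3

**Single-objective regret.** We use the following guarantee for Exp4 [Auer *et al.*, 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2]. With $K'$ actions, $N'$ experts and adaptively chosen rewards in $[0,1]$, its expected regret to each fixed expert over $n$ rounds is at most $\sqrt{2nK'\ln N'}$.

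For nondecreasing $h$, only two actions matter: picking the largest offered context and passing. The optimal choice is one of $|\mathcal X|+1$ threshold rules. The nonincreasing case is symmetric. Thus Assumption 2 holds with $H=4\ln(|\mathcal X|+1)$.

**Step 1: geometry.** There are $K=kG$ arms, in $G$ consecutive groups of even size $k$. Each group has one *good* arm. Arm $a$ has mean vector

$$\big(c_a+\varepsilon\sigma_a,\ \psi(c_a)\big),$$

where $\sigma_a=1$ if $a$ is good and $\sigma_a=0$ otherwise. In each setting, $\psi$ is decreasing, $c_1=1/4$, $c_{a+1}\ge c_a+\varepsilon$ and $c_K+\varepsilon\le3/4$. We verify the following property.

$(\ast)$ *There are sets $E_1,\dots,E_G$ of weights, each of probability at least $1/(96G)$, such that for $w\in E_g$ the good arm of group $g$ beats every other arm by at least $\varepsilon/16$, whichever arms are good.*

Such sets are necessarily disjoint.

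*Setting (F).* Take $G=1$, $\varepsilon=1/(2k)$, $c_a=1/4+(a-1)\varepsilon$ and $\psi(c)=1-c$. Arm $a$ scores $(1+\varepsilon\sigma_a)/2$, which gives $(\ast)$.

*Setting (R).* Take $G=k$, $\varepsilon=1/(8k^2)$ and $\psi(c)=1-c^2$. The values $c_a$ in group $g$ are $d_g+r\varepsilon$ for $0\le r<k$, where $d_g=1/4+(g-1)/(2k)$. With $q=w/(2(1-w))$, arm $a$ scores

$$(1-w)\big[1+q^2-(c_a-q)^2+2q\varepsilon\sigma_a\big].$$

Let $E_g=\{w:d_g\le q\le d_g+1/(8k)\}$. On this set, $q\in[1/4,3/4]$ and $1-w\ge2/5$. The term $(c_a-q)^2$ is at most $\varepsilon/8$ inside group $g$ and at least $9\varepsilon/8$ outside it. Within the bracket, the good arm of group $g$ therefore beats other good arms by at least $\varepsilon$, and all remaining arms by at least $3\varepsilon/8$. Finally, $dw/dq=2/(1+2q)^2\ge8/25$, so $\Pr[E_g]\ge1/(25G)$.

*Setting (C).* Take $k=2$, $\varepsilon=1/(4G)$, $c_a=1/4+(a-1)\varepsilon$ and $\psi(c)=1-c$. With $q=(1-w)/w$, the score is $w\min\{y^1,qy^2\}$. For the group $g=\{a,a+1\}$, put $\nu=q(1-c_{a+1})$ and

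$$E_g=\{w:c_a+\varepsilon/4\le\nu\le c_a+3\varepsilon/4\}.$$

On this set, $q\in[1/3,3]$ and $w\ge1/4$. After division by $w$:

- arm $a+1$ scores $\nu$;
- higher arms score at most $\nu-\varepsilon/3$;
- arms below $a$ score at most $c_a\le\nu-\varepsilon/4$;
- arm $a$ scores at least $\nu+\varepsilon/4$ if it is good, and at most $\nu-\varepsilon/4$ otherwise.

So the good arm wins by at least $\varepsilon/16$. The range of $q$ has length at least $2\varepsilon/3$, and $|dw/dq|\ge1/16$. Hence $\Pr[E_g]\ge\varepsilon/24=1/(96G)$.

**Step 2: renewing the good arms.** Set

$$n_0=\lfloor k/(400\varepsilon^2)\rfloor,\qquad\tau=\lfloor Gn_0/8\rfloor,\qquad B=Dk/2.$$

Split time into $B$ blocks of $\tau$ rounds, arranged in $D$ epochs of $k/2$ blocks. Independently for each group and epoch, draw the good arms of successive blocks uniformly without replacement. Each arm is then good in at most $D$ blocks. Given all earlier blocks, the current good arms are independent, and each is uniform on $k'\ge k/2+1$ candidates.

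Once the free parameter ($k$ in (F) and (R), $G$ in (C)) exceeds an absolute constant, $B\tau$ has order $Dk^2G/\varepsilon^2$. This is of order $D\varepsilon^{-4}$, $D\varepsilon^{-7/2}$ and $D\varepsilon^{-3}$ in the three settings. Choose the least admissible parameter with $B\tau\ge T$, and stop at round $T$. Since $D\le T$,

$$\varepsilon=\Omega\big((D/T)^\kappa\big),\qquad K=O(1/\varepsilon).\tag{6}$$

**Step 3: one fixed monotone function.** Let $\sigma_{a,j}$ indicate that arm $a$ is good in block $j$. In that block, give the arm the context $(a,\zeta_{a,j})$, and define a threshold $\theta_a$, by

$$\zeta_{a,j}=\sum_{r<j}(1-\sigma_{a,r})2^{-r}+2^{-j},\qquad\theta_a=\sum_{r\le B}(1-\sigma_{a,r})2^{-r}+2^{-B-1}.$$

The difference $\theta_a-\zeta_{a,j}$ equals $-\sigma_{a,j}2^{-j}$ plus a number strictly between $0$ and $2^{-j}$. So $\zeta_{a,j}>\theta_a$ exactly when $\sigma_{a,j}=1$. The contexts in block $j$ depend only on earlier blocks.

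Let $\mathcal X$ be the set of all contexts that can arise, in lexicographic order. Each is determined by an arm, a block and at most $D$ earlier blocks. Thus $|\mathcal X|\le KB(B+1)^D$, so $\ln(|\mathcal X|+1)=O(D\log T)$. This proves claim 1.

The functions

$$h^1(a,\zeta)=c_a+\varepsilon\mathbf 1[\zeta>\theta_a],\qquad h^2(a,\zeta)=\psi(c_a)$$

belong to $\mathcal F_1$ and $\mathcal F_2$, and they produce the means of Step 1 in every block. Let the rewards be independent Bernoulli variables with these means.

**Step 4: the good arms stay hidden.** Fix a round $t$. Condition on the good arms and the history of all earlier blocks. This fixes the current contexts.

For a group $g$, consider a truncated experiment in which its bonus $\varepsilon$ applies only during the first $n_0$ pulls of that group in the block. Fix the good arms of the other groups. Let $Q_b$ be the law of the observations before round $t$ in this experiment when $b$ is good. Let $Q_0$ be their law with no bonus in group $g$.

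All means of the first objective lie in $[1/4,3/4]$, so the chain rule gives

$$\mathrm{KL}(Q_0\Vert Q_b)\le\tfrac{16}3\varepsilon^2\,\mathbb E_{Q_0}n_b .$$

Here $n_b$ counts the pulls of $b$ among those first $n_0$ pulls, and $\sum_bn_b\le n_0$. By the inequalities of Pinsker and Jensen, the total variation distance between $Q_0$ and $Q_b$, averaged over the $k'$ candidates, is at most

$$\sqrt{\frac{8\varepsilon^2n_0}{3k'}}\le\sqrt{\frac1{75}}\le\frac18 .$$

The weight $w_t$ is independent of the good arms and of these observations. Given $w_t\in E_g$, the agent therefore plays the good arm of group $g$ in the truncated experiment with probability at most $1/k'+1/8\le5/8$. This remains true after averaging over the other groups.

Let $\chi_g$ be the probability, in the true experiment, that group $g$ is pulled more than $n_0$ times in the block before round $t$. The two experiments can be coupled to agree outside this event. Since the block has $\tau$ rounds, $\sum_g\chi_g\le\tau/n_0\le G/8$. Hence

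$$\sum_g\Pr[a_t\text{ is not the good arm of }g\mid w_t\in E_g]\ge\frac{3G}8-\frac G8=\frac G4 .$$

By $(\ast)$, the expected regret in round $t$ is at least $\frac\varepsilon{16}\cdot\frac1{96G}\cdot\frac G4=\frac\varepsilon{6144}$. Summing over $t$ and using (6) gives expected regret $\Omega(D^\kappa T^{1-\kappa})$ over the random instance. Some realization of the good arms attains at least this value, and that realization fixes $\boldsymbol h$ and all contexts in advance. ∎

## Appendix D: Proof of Proposition 1

Without a baseline, playing the largest context is always optimal for a nondecreasing function, and playing the smallest is always optimal for a nonincreasing one.

For the pair, draw $\theta$ uniformly from $(0,1)$, and let $h^1(x)=\mathbf 1[x\ge\theta]$ and $h^2(x)=\mathbf 1[x=0]$. In round $t$, offer the context $0$ and the midpoint $x_t$ of the dyadic interval of length $2^{1-t}$ that contains $\theta$. Given everything the agent has seen, $h^1(x_t)$ is a fair bit.

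For $w\ge1/2$, playing $0$ has expected regret $(2w-1)/2$, and playing $x_t$ has expected regret $(1-w)/2$. Every round therefore costs at least

$$\int_{1/2}^1\tfrac12\min\{2w-1,\,1-w\}\,dw=\frac1{24}.$$

Some value of $\theta$ gives $\mathcal R_T\ge T/24$. ∎
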